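# Sequential Adversarial Hypothesis Testing with Limited Randomness and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential hypothesis testing when the tester chooses the inputs of a channel and an adversary chooses its states. Each hypothesis is a finite arbitrarily varying channel. The transmitter and detector have a secret key of rate $R\ge 0$, a feedback link of rate $F>0$, and no other source of randomness. The adversary sees the past with a delay that grows, however slowly, or does not see it at all. We give a single-letter characterization of the achievable error exponents for every $R$ and $F$, any number of hypotheses, and arbitrary supports. Three attacks determine the answer: jamming blindly, guessing the inputs, and steering the outputs along one chosen path. In particular, we find the Chernoff–Stein exponent of a deterministic transmitter with output feedback against an adversary without feedback, a case left undetermined by Modak, Sangwan, Bakshi, Dey and Prabhakaran. For strictly positive channels, we also find the fixed length tradeoff without feedback at every key rate.

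## I. Introduction

A fixed length test between two distributions $p$ and $q$ must trade one error exponent against the other. A sequential test attains $D(p\|q)$ and $D(q\|p)$ together [1]. Chernoff [2] allowed the tester to choose among experiments, which amounts to testing between channels. For two known channels, feedback does not improve the fixed length exponents [3], but it lets a sequential test attain both Chernoff–Stein exponents [4]. In these results, randomizing the inputs gives no gain.

In adversarial hypothesis testing, the law of each sample is chosen from a set that depends on the hypothesis. Fangwei and Shiyi [5] found the Chernoff–Stein exponent for a non-adaptive adversary. Brandão, Harrow, Lee and Peres [6] showed that it is unchanged if the adversary sees the past. Modak, Bakshi, Dey and Prabhakaran [7] then proved that a sequential test attains both exponents against such an adversary. In this model the tester makes no choices that it needs to hide.

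When the tester also chooses inputs, secrecy matters. Modak, Sangwan, Bakshi, Dey and Prabhakaran [8] showed that unlimited shared randomness can give a larger exponent than a deterministic transmitter can. They also studied private randomness, and an extended version of their work treats sequential tests. They observed [8, Sec. 6] that a deterministic transmitter can gain from feedback that the adversary lacks, since channel noise can serve as a key. They did not determine the resulting exponent. Related composite and quantum problems are studied in [9], [10].

For the capacity of an arbitrarily varying channel (AVC), a key of vanishing rate is enough [11], and feedback can supply it [12], [13]. Error exponents are different, because an adversary can guess a short key [14], [15]. Moreover, a key drawn from channel noise passes through a channel that the adversary controls. This leaves a basic question: which exponents can a tester attain with given amounts of randomness and feedback?

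### A. Our work

We answer this question for every key rate $R\ge0$ and feedback rate $F>0$. For two hypotheses with strictly positive channels, the best exponent for wrongly accepting $H_0$ is

$$
\min_{W\in\mathcal W_0}\ \max_{P}\ \min\big\{\,d,\ \ R+F+g,\ \ R+f\,\big\}.
$$

Here $P$ is an input distribution, and $d,g,f$ are single-letter costs of imitating $W$ under $H_1$. They apply when the adversary knows nothing, knows the inputs, or has fixed the outputs it wants, respectively. A sequential test attains this exponent and its counterpart for $H_1$ simultaneously. The full result covers any number of hypotheses and channels with zeros, and it has a strong converse.

The converse exhibits the three attacks. The main task is to build one test that withstands every state sequence at the same exponential precision. The detector feeds back a hash of the entire past, and the input distribution is adjusted so that all three costs accumulate fast enough on every time interval. A moment calculation then shows that no other attack does better.

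Several ingredients are borrowed. The rule for the input distribution is Blackwell's approachability strategy [16] in its queueing form [17]. The guess-and-confirm structure comes from [2], [18]. The union bound over state sequences follows [11]. The special role of outputs that the adversary can produce with certainty was identified for feedback capacity by Ahlswede and Cai [13].

### B. Notation

Logarithms are to base 2, and $h$ is the binary entropy function. We write $Y^t=(Y_1,\dots,Y_t)$. The joint distribution $P(x)W(y|x)$ is denoted by $P\times W$, and $P\times\mathcal V=\{P\times W:W\in\mathcal V\}$. Distances between distributions are in the $\ell_1$ norm. The symbol $\mathrm{poly}(\ell)$ denotes a factor bounded by a polynomial in $\ell$ when all other parameters are fixed. We use the standard counting bounds for types [19].

## II. Problem Setup

Let $\mathcal X,\mathcal Y,\mathcal S$ be finite sets. Hypothesis $H_i$, $i\in\{0,\dots,M-1\}$, is a family of channels $W_{i,s}(y|x)$, $s\in\mathcal S$. Its convex hull is $\mathcal W_i$.

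The transmitter and detector share a sequence of independent fair bits. By time $t$ they have the first $\lfloor tR\rfloor$ of them, denoted by $K(t)$. At time $t$:

1. The transmitter sends $X_t$, a function of $K(t)$ and the past feedback $U^{t-1}$.
2. Under $H_i$, the detector receives $Y_t\sim W_{i,S_t}(\cdot|X_t)$.
3. The detector returns $U_t$, a function of $(K(t),Y^t)$.

These functions are defined for all $t$. For each value of the key, $U^t$ may take at most $2^{tF}$ values. Thus $F=\log|\mathcal Y|$ permits full output feedback, and $R=0$ makes the scheme deterministic. The detector can always reconstruct the inputs. A test consists of these functions, a stopping time $\tau$ for $(K(t),Y^t)$, and a decision $Z$ made at time $\tau$.

The adversary knows the hypothesis and the test, but not the key. An adversary with *delay* $\Delta$ chooses $S_t$ from its own randomness and $(X^{t-\Delta},Y^{t-\Delta},U^{t-\Delta})$. The case $\Delta=\infty$ is the classical AVC. The adversary of [6], [7] has $\Delta=1$. Let $\mathbb P_i$ be the law under $H_i$. For $i\ne j$, define

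$$
\pi_{i|j}:=\sup_{\mathcal A}\mathbb P_j(\tau<\infty,\ Z=i),
$$

where $\mathcal A$ ranges over adversary strategies.

Fix time budgets $\theta_i>0$ and delays $\Delta_n\to\infty$, with $\Delta_n=\infty$ allowed. A matrix $(E_{i|j})_{i\neq j}$ is *achievable* if there is a sequence of tests such that, against adversaries with delay $\Delta_n$ and for all large $n$,

$$
\sup_{\mathcal A}\mathbb E_i[\tau_n]\le\theta_i n\quad\text{for all }i, \tag{1}
$$

and $\liminf_n-\frac1n\log\pi_{i|j}\ge E_{i|j}$ for all $i\ne j$.

## III. Results

For a distribution $Q$ on $\mathcal X\times\mathcal Y$, define

$$
\begin{aligned}
d_j(Q)&:=\min_{V\in\mathcal W_j}\sum_{x,y}Q(x,y)\log\frac{Q(y|x)}{V(y|x)},\\
g_j(Q)&:=\sum_x\min_{V\in\mathcal W_j}\sum_yQ(x,y)\log\frac{Q(y|x)}{V(y|x)},\\
f_j(Q)&:=\sum_{x,y}Q(x,y)\min_{V\in\mathcal W_j}\log\frac1{V(y|x)}.
\end{aligned}
$$

We call $d_j$, $R+F+g_j$ and $R+f_j$ the three *costs* for $H_j$, and set

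$$
\Gamma_j(Q):=\min\{d_j(Q),\ R+F+g_j(Q),\ R+f_j(Q)\}.
$$

Two more definitions are needed for channels with zeros. We say that $H_j$ *covers* a channel $W$ if $W(y|x)>0$ implies $W_{j,s}(y|x)>0$ for some $s$. Next, let

$$
\mathcal Y_i(x):=\{y: W_{i,s}(y|x)=1\text{ for some }s\}.
$$

If $R=0$, let $\mathcal D_i$ be the set of channels $W$ with $W(\mathcal Y_i(x)|x)=1$ for every $x$. If $R>0$, let $\mathcal D_i=\emptyset$. Note that $\mathcal D_i$ is also empty whenever some $\mathcal Y_i(x)$ is empty.

**Theorem 1.** *Let $R\ge0$ and $F>0$. A matrix with positive entries is achievable if and only if, for every $i$ and every $W\in\mathcal W_i\cup\mathcal D_i$, there is an input distribution $P$ such that*

$$
E_{i|j}\le\theta_i\,\Gamma_j(P\times W)\quad\text{for every } j\ne i \text{ such that $H_j$ covers } W. \tag{2}
$$

For two hypotheses, put

$$
e_{0|1}:=\inf_{W\in\mathcal W_0\cup\mathcal D_0}\ \sup_P\ \Gamma_1(P\times W), \tag{3}
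$$

and define $e_{1|0}$ symmetrically. The region is then the rectangle $E_{0|1}\le\theta_0e_{0|1}$, $E_{1|0}\le\theta_1e_{1|0}$. Normalizing each error exponent by the time budget of the true hypothesis, as in [7], gives a hyperbola with product $e_{0|1}e_{1|0}$.

As $R\to\infty$, (3) becomes the shared randomness exponent of [8]. At the other extreme, take $R=0$ and full feedback. Since $f_1\le g_1+\log|\mathcal Y|$, the middle cost drops out, and

$$
e_{0|1}=\inf_{W\in\mathcal W_0\cup\mathcal D_0}\ \sup_P\ \min\{d_1(P\times W),\ f_1(P\times W)\}.
$$

Theorem 2 in Section VI shows that this is also the fixed length Chernoff–Stein exponent, which settles the case raised in [8, Sec. 6].

**Corollary 1.** *Some matrix with positive entries is achievable if and only if the sets $\mathcal W_i\cup\mathcal D_i$ are pairwise disjoint.*

*Proof.* If $W\in\mathcal W_j\cup\mathcal D_j$, then $H_j$ covers $W$ and $\Gamma_j(P\times W)=0$ for all $P$. Otherwise $\Gamma_j(P\times W)>0$ for uniform $P$. This function of $W$ is lower semicontinuous by Lemma 1 below, and the sets are compact. ∎

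**Example 1 (detecting a spoofer).** Under $H_0$ the channel is binary symmetric with crossover probability $\alpha$. Under $H_1$ the input is ignored, and the output is the adversary's bit flipped with probability $\beta$. Assume $0<\beta\le\alpha<1/2$. Then $d_1$ is the mutual information, $g_1=0$, and $f_1=-\log(1-\beta)$. Hence

$$
e_{0|1}=\min\Big\{1-h(\alpha),\ R+F,\ R+\log\frac1{1-\beta}\Big\},\qquad
e_{1|0}=D\big(\mathrm{Bern}(\tfrac12)\,\|\,\mathrm{Bern}(\alpha)\big).
$$

Each of the three terms can be the smallest. If $R=0$ and $\Delta=1$, the spoofer knows every input and imitates $H_0$ perfectly. With any growing delay, its own noise exposes it.

**Example 2 (two messages over an AVC).** Let $\mathcal V$ be the convex hull of a strictly positive AVC, and suppose that no member has all rows equal. A deterministic feedback code for two messages is a test whose input is the pair $(x,x')$ of symbols assigned to the two messages. With $\theta_0=\theta_1=1$, the best variable length exponent for the maximal error probability is therefore

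$$
\min_{W\in\mathcal V}\max_{P_{XX'}}\min\Big\{\min_{V\in\mathcal V}\mathbb E\,D\big(W(\cdot|X)\,\|\,V(\cdot|X')\big),\ \ \mathbb E\sum_yW(y|X)\log\frac1{\max_{V\in\mathcal V}V(y|X')}\Big\}.
$$

For a single channel this is Burnashev's constant [20].

Appendix A treats fixed length tests without feedback.

## IV. Key Lemmas

For $\varepsilon>0$, define *truncated* costs by replacing $V(y|x)$ with $V(y|x)+\varepsilon$ in $d_j,g_j,f_j$.

**Lemma 1.**

*(a) Each truncated cost is continuous in $Q$. At $Q=P\times W$ it is concave in $P$ and convex in $W$. It increases to the corresponding cost as $\varepsilon\downarrow0$.*

*(b) The costs for $H_j$ are finite and continuous on the set of $Q$ supported on $\{(x,y):\max_sW_{j,s}(y|x)>0\}$. They are infinite outside this set.*

*Proof.* (a) Each truncated cost is a minimum of a jointly continuous function over a compact set. That function is linear in $P$ and jointly convex in $W$ and the minimizing channels. Increasing limits of continuous functions commute with minimization over a compact set.

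(b) Let $\bar V$ be the average of the channels $W_{j,s}$. Restrict each minimum to channels $(1-a)V+a\bar V$ with $V\in\mathcal W_j$. This gives a continuous function on the stated set, and raises the cost by at most $-\log(1-a)$. Let $a\downarrow0$. The last assertion is immediate. ∎

**Lemma 2.** *Fix a state sequence of length $\ell$ under $H_j$, and a joint type $Q$.*

*(a) If the input is uniform on a type class, the joint type equals $Q$ with probability at most $\mathrm{poly}(\ell)\,2^{-\ell d_j(Q)}$.*

*(b) If the input is fixed, the joint type equals $Q$ with probability at most $2^{-\ell g_j(Q)}$.*

*(c) If the input is fixed, any one output sequence having joint type $Q$ with it has probability at most $2^{-\ell f_j(Q)}$.*

*Proof.* Let $\xi_1,\dots,\xi_\ell$ be independent with laws $q_t$, and let $\bar q$ be their average law. For a type $q\ll\bar q$, the AM–GM inequality gives

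$$
\mathbb E\prod_t\frac{q(\xi_t)}{\bar q(\xi_t)}=\prod_t\sum_z q_t(z)\frac{q(z)}{\bar q(z)}\le1 .
$$

So the type of $\xi^\ell$ equals $q$ with probability at most $2^{-\ell D(q\|\bar q)}$. This is also true if $q\not\ll\bar q$, since the probability is then zero.

For (a), apply this bound to the input–output pairs with i.i.d. inputs of law $Q_X$. Their average law lies in $Q_X\times\mathcal W_j$. Conditioning on the input type costs a polynomial factor. For (b), apply the bound separately to the positions carrying each input symbol. Part (c) follows from the definition of $f_j$. ∎

For the rest of this section, fix $i$ and positive numbers $(E_j)_{j\ne i}$ with the following property:

> **(C)** For every $W\in\mathcal W_i\cup\mathcal D_i$ there is a $P$ such that $\Gamma_j(P\times W)\ge E_j$ for every $j\ne i$ such that $H_j$ covers $W$.

The distribution $P$ in (C) depends on $W$, which the tester does not know and which may vary with time. The next lemma removes this difficulty.

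**Lemma 3.** *Let $0<\eta<\min_jE_j$. There are $\delta\in(0,1)$, $C<\infty$ and a selection rule with the following property. At step $r$, the rule is given a nonempty set $\mathcal V_r\in\{\mathcal W_i,\mathcal D_i\}$ and the earlier distributions $Q_1,\dots,Q_{r-1}$, and it selects $P_r$. Suppose $Q_r$ is within $\delta$ of $P_r\times\mathcal V_r$ for all $r\le L$. Then, for every $j\ne i$, every cost $\gamma$ for $H_j$, and every interval $I\subseteq\{1,\dots,L\}$,*

$$
\sum_{r\in I}\gamma(Q_r)\ge|I|(E_j-\eta)-C\sqrt L. \tag{4}
$$

*Proof.* Fix $W\in\mathcal W_i\cup\mathcal D_i$. Mix the distribution given by (C) with a small multiple of the uniform distribution. By continuity, the costs for each $H_j$ that covers $W$ then exceed $E_j-\eta/2$. The costs for the other hypotheses are infinite.

By Lemma 1(a), the same strict inequalities hold for some truncation, and they persist in a neighbourhood of $W$. By compactness, one truncation level works for every $W$.

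Let $G(Q)\in\mathbb R^{3(M-1)}$ list the truncated costs, with $E_j-\eta$ subtracted from those for $H_j$. For every $W$, some $P$ makes every coordinate of $G(P\times W)$ at least $\eta/2$.

Let $\lambda\ge0$ be a vector and let $\mathcal V\in\{\mathcal W_i,\mathcal D_i\}$ be nonempty. The set $\mathcal V$ is compact and convex. By Lemma 1(a) and the minimax theorem, there is a $P(\lambda,\mathcal V)$ such that

$$
\big\langle\lambda,\,G(P(\lambda,\mathcal V)\times W)\big\rangle\ge\tfrac\eta2\|\lambda\|_1\quad\text{for all }W\in\mathcal V .
$$

Choose $\delta$ so that moving $Q$ by at most $\delta$ changes each coordinate of $G$ by at most $\eta/2$. Let $C=\max_Q\|G(Q)\|_2$. The rule is

$$
\Lambda_0=0,\qquad P_r=P(\Lambda_{r-1},\mathcal V_r),\qquad \Lambda_r=\big(\Lambda_{r-1}-G(Q_r)\big)^+,
$$

where the positive part is taken coordinatewise.

The assumption on $Q_r$ gives $\langle\Lambda_{r-1},G(Q_r)\rangle\ge0$. Hence $\|\Lambda_r\|_2^2\le\|\Lambda_{r-1}\|_2^2+C^2$, and so $\|\Lambda_r\|_2\le C\sqrt L$. If the interval $I$ ends at $r$, then $\Lambda_r\ge-\sum_{u\in I}G(Q_u)$ coordinatewise. Since each cost is at least its truncation, (4) follows. ∎

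The next lemma is the core of the proof.

**Lemma 4.** *For every $\eta>0$ and arbitrarily large $b$, there is a binary test of length $b$ with the following properties. It uses $\lfloor bR\rfloor$ key bits, available at its start, and feedback of rate at most $F$. For every fixed state sequence,*

$$
\mathbb P_i(\text{reject})\le\eta,\qquad \mathbb P_j(\text{accept})\le2^{-b(E_j-4\eta)}\quad(j\ne i).
$$

*Proof.* We may assume $\eta<\min_jE_j$. Take $\delta$ and $C$ from Lemma 3. Fix $L\ge3$ so large that

$$
(L-3)(E_j-\eta)-3C\sqrt L\ge L(E_j-2\eta)\quad\text{for all }j\ne i. \tag{5}
$$

The test has $L$ segments of length $\ell$, so $b=L\ell$. We will let $\ell\to\infty$.

*Construction.* After segment $r$, the detector feeds back the joint type $Q_r$ of that segment and a *tag* in $\{1,\dots,B\}$, where

$$
B=\big\lfloor2^{\ell F}(\ell+1)^{-|\mathcal X||\mathcal Y|}\big\rfloor .
$$

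This message takes at most $2^{\ell F}$ values. The tag is a function of the key and all outputs so far. The input word for a segment is a function of the key and all feedback so far.

We draw these two functions at random, independently at every argument. Tags are uniform. The input word for segment $r$ is uniform on a type class closest to a distribution $P_r$. For large $\ell$, its type is within $\delta/2$ of $P_r$. The distributions $P_r$ depend only on the earlier types, and are chosen in two stages.

- In the first stage, use Lemma 3 with $\mathcal V_r=\mathcal D_i$. If $\mathcal D_i$ is empty, use a point mass at an input $x_0$ instead. When $R=0$, choose this $x_0$ with $\mathcal Y_i(x_0)=\emptyset$.
- The first segment whose type is not within $\delta$ of $P_r\times\mathcal D_i$ is the *switch segment*. It ends the first stage and is omitted from the sequence given to Lemma 3. If $\mathcal D_i$ is empty, it is segment 1.
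- In the second stage, continue the rule of Lemma 3 with $\mathcal V_r=\mathcal W_i$.

The test rejects if some second-stage type is not within $\delta$ of $P_r\times\mathcal W_i$. Otherwise it accepts. Thus, on acceptance, (4) holds for the sequence of types with the switch segment removed.

*Repeated runs.* Fix a hypothesis, a state sequence and an integer $m$. Run the same random code $m$ times, with independent keys and channel noise. For any event, the probability that it occurs in all $m$ runs is the $m$-th moment, over the code, of its probability in one run.

We bound the probability of an event in one run, conditional on the complete records of fewer than $m$ earlier runs. Under this conditioning, the code entries that have not yet been used keep their original independent laws.

At each boundary between segments, and at the start and the end, assign the current run a *mode*:

1. Its key and outputs so far agree with those of an earlier run.
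2. It is not in mode 1, but its key and feedback so far agree with those of an earlier run.
3. It is in neither of these modes.

The mode never decreases. The run starts in mode 1 with probability at most $m2^{-\lfloor bR\rfloor}$, and otherwise starts in mode 3.

*Acceptance under $H_j$.* Condition also on the past of the current run. We bound the probability that the next segment has type $Q$ and the mode does not change.

- In mode 1, the input word is determined, and the output must be one of fewer than $m$ specified words. By Lemma 2(c), the probability is at most $m2^{-\ell f_j(Q)}$.
- In mode 2, the input word is again determined. The tag is evaluated at an unused argument and must equal one of fewer than $m$ values. By Lemma 2(b), the probability is at most $(m/B)2^{-\ell g_j(Q)}$.
- In mode 3, the input word is an unused entry. By Lemma 2(a), the probability is at most $\mathrm{poly}(\ell)2^{-\ell d_j(Q)}$.

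Fix a sequence of modes and an accepted sequence of types. Discard the switch segment and the at most two segments in which the mode changes, bounding their conditional probabilities by 1. At least $L-3$ segments remain. Grouped by mode, they form three intervals $I_1,I_2,I_3$ of the sequence to which (4) applies.

If $I_1\cup I_2$ is nonempty, the run started in mode 1. This contributes a factor of at most $2m2^{-\ell LR}$, which supplies an exponent $R$ for each segment in $I_1\cup I_2$. In all cases, the probability of the chosen modes and types is therefore at most $\mathrm{poly}(\ell)2^{-\ell\Sigma}$, where

$$
\Sigma=\sum_{r\in I_1}\big(R+f_j(Q_r)\big)+\sum_{r\in I_2}\big(R+F+g_j(Q_r)\big)+\sum_{r\in I_3}d_j(Q_r).
$$

By (4) and (5), $\Sigma\ge L(E_j-2\eta)$. There are polynomially many sequences of modes and types. For fixed $m$ and large $\ell$, the conditional acceptance probability is thus at most $2^{-b(E_j-3\eta)}$. Multiplying over the $m$ runs gives

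$$
\mathbb E_{\rm code}\big[\mathbb P_j(\text{accept})^m\big]\le2^{-mb(E_j-3\eta)}. \tag{6}
$$

*Rejection under $H_i$.* Rejection requires a switch segment. We first show that the run is unlikely to be in mode 1 when that segment ends. If $R>0$, this has probability at most $m2^{-\lfloor bR\rfloor}$.

If $R=0$, a switch segment has at least $\delta\ell/4$ positions with $y\notin\mathcal Y_i(x)$. This is clear when $\mathcal D_i$ is empty. When $\mathcal D_i$ is nonempty, suppose there were fewer. Changing the outputs in those positions would move the type by less than $\delta/2$, to a point within $\delta/2$ of $P_r\times\mathcal D_i$. This contradicts the definition of the switch segment.

Let $\nu$ be the smallest positive transition probability. At each of these positions, the output has probability at most $1-\nu$ under every state. So the run has a switch segment that ends in mode 1 with probability at most $Lm(1-\nu)^{\delta\ell/4}$.

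If the switch segment does not end in mode 1, its tag is an unused entry. The run is then in mode 3 except with probability $m/B$.

Finally, consider a second-stage segment in mode 3. A type $Q$ that causes rejection is more than $\delta/2$ from $Q_X\times\mathcal W_i$. Pinsker's inequality gives $d_i(Q)\ge\delta^2/8$. By Lemma 2(a), such a type occurs with probability at most $\mathrm{poly}(\ell)2^{-\ell\delta^2/8}$.

Adding these bounds shows that there is a $c>0$, independent of $m$, such that for large $\ell$,

$$
\mathbb E_{\rm code}\big[\mathbb P_i(\text{reject})^m\big]\le2^{-2cmb}. \tag{7}
$$

*Choosing a code.* Take $m$ with $m\min(\eta,c)>\log|\mathcal S|+1$. By Markov's inequality, (6) and (7), each of the bounds

$$
\mathbb P_j(\text{accept})\le2^{-b(E_j-4\eta)},\qquad\mathbb P_i(\text{reject})\le2^{-cb}
$$

fails with probability at most $2^{-mb\min(\eta,c)}$ over the code. There are $M|\mathcal S|^b$ pairs of a hypothesis and a state sequence. For large $\ell$, some code satisfies all the bounds, and $2^{-cb}\le\eta$. ∎

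**Lemma 5.** *For every $\eta>0$ there are an integer $b$ and binary tests $\mathcal T_i(N)$ of length $N$, using key rate $R$ and feedback rate $F$, with the following property. Against every adversary with delay at least $b$, and conditional on any history before the test,*

$$
\mathbb P_i(\text{reject})=o(1),\qquad\mathbb P_j(\text{accept})\le2^{-N(E_j-\eta)}\quad(j\ne i)
$$

*for all large $N$. The bounds are uniform over adversaries and histories.*

*Proof.* Take the test of Lemma 4 with a small parameter $a$ and length $b\ge1/a$. Wait for $b$ steps, and then repeat it $k=\lfloor N/b\rfloor-1$ times. Each repetition uses key bits that arrived during the preceding $b$ steps. Accept if at least $(1-2a)k$ repetitions accept.

Condition on the history before a repetition and on the adversary's randomness. Since the delay is at least $b$, the states in that repetition are fixed, while its key is still uniform. So Lemma 4 applies conditionally.

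Under $H_i$, the Azuma–Hoeffding inequality bounds the rejection probability by $e^{-a^2k/2}$. Under $H_j$, a union bound over sets of accepting repetitions bounds the acceptance probability by $2^k2^{-b(E_j-4a)(1-2a)k}$. Take $a$ small enough. ∎

## V. Proof of Theorem 1

### A. Proof of achievability

Suppose (2) holds. For each $i$, the numbers $E_j=E_{i|j}/\theta_i$ satisfy (C). Fix $\eta\in(0,1)$ smaller than all of them, and take the tests $\mathcal T_i$ from Lemma 5. For large $n$, the delay $\Delta_n$ exceeds all their block lengths.

The sequential test proceeds in rounds. Each round has three steps.

1. Run $\mathcal T_i(\lceil\sqrt n\rceil)$ for every $i$. Let $\hat\imath$ be the first index whose test accepts, or 0 if none does.
2. Wait $\lceil(\log M)/F\rceil$ steps and feed back $\hat\imath$.
3. Run $\mathcal T_{\hat\imath}(N_{\hat\imath})$, where $N_i=\lfloor(1-\eta)\theta_in\rfloor$. If it accepts, stop and declare $\hat\imath$.

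The transmitter simply begins a new round after step 3, so no stop signal is needed. Each feedback message takes at most $2^{uF}$ values, where $u$ is the time since the previous message. The times of the messages are determined by earlier feedback. Hence $U^t$ takes at most $2^{tF}$ values.

Under $H_i$, and conditional on the past, a round selects $\hat\imath=i$ and stops with probability $1-o(1)$. The expected number of rounds is therefore $1+o(1)$. Every round lasts $O(n)$ steps, and a round with $\hat\imath=i$ lasts $N_i+O(\sqrt n)$ steps. Thus

$$
\sup_{\mathcal A}\mathbb E_i[\tau_n]\le(1-\eta)\theta_in+o(n),
$$

which gives (1). Under $H_j$, summing the conditional bound of Lemma 5 over rounds gives

$$
\pi_{i|j}\le(1+o(1))\,2^{-N_i(E_{i|j}/\theta_i-\eta)} .
$$

Letting $\eta$ decrease sufficiently slowly with $n$ completes the proof. ∎

### B. Proof of converse

None of the attacks below uses any observation of the past.

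**Lemma 6.** *Fix any channel $W$ and $c>0$, and let $N$ be large. Suppose that a test, when run on the memoryless channel $W$, satisfies $\Pr(\tau\le N,Z=i)\ge c$. Then there is a joint type $Q$, supported where $W(y|x)>0$, such that $\|Q-Q_X\times W\|_1\le N^{-1/4}$ and*

$$
\pi_{i|j}\ge\frac c2\,(N+1)^{-|\mathcal X||\mathcal Y|}\,2^{-N\Gamma_j(Q)}\quad\text{for all }j\ne i .
$$

*Proof.* Run the input and feedback functions up to time $N$, regardless of stopping. For each $(x,y)$, the sum

$$
\sum_{t\le N}\mathbf 1\{X_t=x\}\big(\mathbf 1\{Y_t=y\}-W(y|x)\big)
$$

is a martingale sum with second moment at most $N$. So the joint type satisfies the stated distance bound with probability $1-O(N^{-1/2})$.

It follows that there is such a type $Q$ for which the set

$$
A=\{(K(N),Y^N):\ \tau\le N,\ Z=i,\ \text{the joint type is }Q\}
$$

has probability $p\ge\frac c2(N+1)^{-|\mathcal X||\mathcal Y|}$. For every channel $V$ and every element of $A$,

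$$
\prod_{t\le N}\frac{V(y_t|x_t)}{W(y_t|x_t)}\ \ge\ 2^{-N\sum_{x,y}Q(x,y)\log\frac{Q(y|x)}{V(y|x)}}, \tag{8}
$$

because the conditional divergence of $Q$ from $W$ is nonnegative. Now fix $j\ne i$.

*Jamming blindly.* The adversary uses i.i.d. states that induce the minimizer in $d_j(Q)$. By (8), $\mathbb P_j(A)\ge p\,2^{-Nd_j(Q)}$.

*Guessing the inputs.* At most $2^{N(R+F)}$ input sequences are possible. Hence, for some $x^N$, the set $A\cap\{X^N=x^N\}$ has probability at least $p\,2^{-N(R+F)}$ under $W$. At time $t$, the adversary induces the channel that minimizes the term for $x_t$ in $g_j(Q)$. Apply (8) to the channel assembled from these minimizing rows. This gives $\mathbb P_j(A)\ge p\,2^{-N(R+F+g_j(Q))}$.

*Steering the outputs.* Fix one element $(k,y^N)$ of $A$, with input sequence $x^N$. At time $t$, the adversary uses a state that maximizes $W_{j,s}(y_t|x_t)$. This element alone has probability at least $2^{-N(R+f_j(Q))}$. ∎

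Suppose a matrix with positive entries is achievable. Fix $i$ and $a>0$, and let $N=\lceil(1+a)\theta_in\rceil$. We check that Lemma 6 applies to every $W\in\mathcal W_i\cup\mathcal D_i$.

If $W\in\mathcal W_i$, the adversary can induce it with i.i.d. states. By (1) and Markov's inequality, $\Pr(\tau\le N)\ge a/(1+a)$. The error probabilities vanish, so the lemma applies with $c=a/(2+2a)$.

If $W\in\mathcal D_i$, then $R=0$ and the test is deterministic. Every output path that is possible under $W$ has $y_t\in\mathcal Y_i(x_t)$ for all $t$. Some fixed state sequence under $H_i$ produces that path with probability one. For large $n$, the test must therefore stop on that path by time $N$ and declare $i$. The lemma applies with $c=1$.

Pass to a subsequence along which the types given by Lemma 6 converge. The limit has the form $P_a\times W$. If $H_j$ covers $W$, Lemma 1(b) gives

$$
E_{i|j}\le(1+a)\theta_i\,\Gamma_j(P_a\times W).
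$$

Let $a\downarrow0$ along a sequence for which $P_a$ converges. Another application of Lemma 1(b) gives (2). ∎

## VI. Probability Constraint on the Stopping Time

The same exponents govern tests that must usually stop by a deadline.

**Theorem 2.** *Let $R\ge0$, $F>0$, $\Delta_n\to\infty$ and $\epsilon\in(0,1)$.*

*(a) Theorem 1 remains true if (1) is replaced by $\sup_{\mathcal A}\mathbb P_i(\tau_n>\theta_in)\le\epsilon$ for all $i$.*

*(b) Let $M=2$, and let $\beta_n(\epsilon)$ be the least value of $\pi_{0|1}$ among tests of fixed length $n$ with $\pi_{1|0}\le\epsilon$. Then*

$$
\lim_{n\to\infty}-\frac1n\log\beta_n(\epsilon)=e_{0|1}.
$$

*Proof.* (a) Under $H_i$, the test of Section V-A stops in its first round, before time $\theta_in$, with probability $1-o(1)$. For the converse, use Lemma 6 with $N=\lceil\theta_in\rceil$ and $c=(1-\epsilon)/2$. The argument for $W\in\mathcal D_i$ is unchanged, since $\epsilon<1$.

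(b) Every $E_1\in(0,e_{0|1})$ satisfies (C) with $i=0$, so Lemma 5 gives achievability. For the converse, apply Lemma 6 with $N=n$ and $c=1-\epsilon$ to each $W\in\mathcal W_0\cup\mathcal D_0$ that $H_1$ covers. The remaining channels contribute $+\infty$ to (3). ∎

## VII. Discussion

Against an adversary with growing delay, the tester needs only enough key and feedback to make guessing the inputs and steering the outputs as costly as jamming blindly. Feedback can replace key up to a limit, which is set by how accurately the adversary can steer.

The results do not give the exact exponents for a fixed finite delay or for a transmitter with private randomness. They also leave open the fixed length tradeoff with feedback, and the extension of Example 2 to codes of positive rate.

## Appendix A: Tradeoff in the Fixed Length Setting

Here there is no feedback, $\Delta=\infty$, and $\tau_n=n$. A key of $\lfloor nR\rfloor$ bits is available from the start. Assume that all transition probabilities are positive, so that $d_j$ and $g_j$ are continuous. Put

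$$
\Gamma^0_j(Q):=\min\{d_j(Q),\ R+g_j(Q)\}.
$$

**Theorem 3.** *A matrix $(E_{i|j})$ is achievable in this setting if and only if there is a $P$ with the following property. For every $Q$ with $Q_X=P$, there is an $i$ such that $E_{i|j}\le\Gamma_j^0(Q)$ for all $j\ne i$.*

For $M=2$ and $R>0$, the function $\Gamma_0^0$ vanishes exactly on the sets $P\times\mathcal W_0$. Letting $E_{1|0}\downarrow0$ therefore gives the exponent

$$
\max_P\ \min_{W\in\mathcal W_0}\ \min\{d_1(P\times W),\ R+g_1(P\times W)\}.
$$

*Proof of achievability.* Choose input types $P_n\to P$. For each key value, draw an input word independently and uniformly from the type class of $P_n$. The detector decides from the joint type $Q$. By uniform continuity, it can choose $i$ so that $\Gamma_j^0(Q)\ge E_{i|j}-o(1)$ for all $j\ne i$, uniformly in $Q$.

Fix $H_j$ and a state sequence, and consider $m$ runs as in Lemma 4. Given the earlier runs, the current key is either new or, with probability at most $m2^{-\lfloor nR\rfloor}$, already used. By Lemma 2(a) and (b), type $Q$ has conditional probability at most

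$$
\mathrm{poly}(n)2^{-nd_j(Q)}+m2^{-\lfloor nR\rfloor}2^{-ng_j(Q)} .
$$

Thus the $m$-th moment of $\mathbb P_j(Z=i)$ is at most $2^{-mn(E_{i|j}-o(1))}$. Given $\eta>0$, choose $m$ with $m\eta>\log|\mathcal S|+1$. Markov's inequality and a union bound give a code with $\pi_{i|j}\le2^{-n(E_{i|j}-2\eta)}$ for all $i\ne j$ and large $n$. Let $\eta$ decrease slowly.

*Proof of converse.* Let $P_n$ be the most common input type over the key values. Pass to a subsequence with $P_n\to P$. Given $Q$ with $Q_X=P$, choose joint types $Q_n\to Q$ with input marginals $P_n$.

Consider the pairs $(k,y^n)$ that have joint type $Q_n$. Some decision $i$ is made on at least a fraction $1/M$ of them. Along a further subsequence, $i$ is constant. Fix $j\ne i$.

Suppose the adversary uses i.i.d. states that induce the minimizer in $d_j(Q_n)$. These pairs are equally likely, and type counting gives them total probability at least $2^{-nd_j(Q_n)}/\mathrm{poly}(n)$. Hence $E_{i|j}\le d_j(Q)$.

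Next, for some key value, decision $i$ is made on at least a fraction $1/M$ of the outputs of joint type $Q_n$. The adversary assumes this key and uses the minimizers in $g_j(Q_n)$ along its input word. Type counting gives $\pi_{i|j}\ge2^{-n(R+g_j(Q_n))}/\mathrm{poly}(n)$. Hence $E_{i|j}\le R+g_j(Q)$. ∎
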